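# The price of hypocoercivity in the optimal control of a kinetic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the Kolmogorov equation on a position-velocity rectangle with absorbing boundary, with state and control measured in the hypocoercive norm of a constant matrix $M$. This choice of norm acts as a constraint. In the stationary problem no nonzero nonnegative control has finite cost. In the time-dependent problem a nonnegative control has finite cost exactly when it is supported in an explicit cone. We then let $M\to0$. Without control bounds, the optimal value exceeds the classical $L^2$ value by a multiple of a capacity of the grazing points, up to $o(M_{11}^{1/6})$. For generic targets the excess has exact order $M_{11}^{1/6}$. This holds for stationary control and, if the target has one time derivative, for space-time control. For stationary control with a box containing zero we identify the limit problem, which can differ from the classical one. Finally, a suitable matrix vanishing on the boundary gives decay of the exact semigroup and restores the classical stationary limit.

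## 1. Introduction

In optimal control problems for kinetic equations, such as those of radiotherapy planning, the control is a source of particles. It should therefore be nonnegative, and usually bounded. The Kolmogorov equation $u_t+vu_x-u_{vv}=f$ is the simplest model for the constraint.

Since this equation diffuses only in velocity, it is often studied through Villani's hypocoercive norms [19],
$$\|u\|_{\mathcal H}^2=\|u\|_{L^2}^2+(\nabla u,M\nabla u).$$
Georgoulis [7] designed finite element methods that are stable in such norms, using additional boundary conditions. Dong, Georgoulis and Herbert [6] avoided those conditions with a mesh-dependent matrix. Pim, Pryer and Trenam [17] placed the norm in the cost functional of a control problem, allowed box constraints, and suggested letting $M$ tend to zero with the mesh size. This raises a question. *What does the hypocoercive cost do to the control problem, and does its effect disappear as $M\to0$?* A formal expansion suggests a harmless perturbation of size $|M|$.

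The answer is decided at the two boundary points where the velocity vanishes. Solutions are in general singular there [8, 12, 13]. Dalibard, Marbach and Rax [5] proved that, for sufficiently smooth compatible data, higher regularity of the stationary solution is equivalent to two orthogonality conditions. Kim and Weidner [14] proved a Hopf lemma, which shows that positive solutions do carry the singularity. The loss of regularity is thus known. A related elliptic phenomenon occurs for hinged plates with concave corners [15]. To our knowledge, the consequences for optimal control have not been studied.

Our main result is an asymptotic formula for the optimal value $J_M$. For constant matrices satisfying the hypocoercivity condition, and without control bounds,
$$J_M=J_0+\tfrac{\alpha}{2}|\gamma|^2\operatorname{cap}(M)+o(M_{11}^{1/6}),\qquad \operatorname{cap}(M)\asymp M_{11}^{1/6}.$$
Here $\alpha$ is the control weight, $\gamma$ consists of two moments of the classical optimum, and $\operatorname{cap}(M)$ is defined by a half-plane problem independent of the data. We prove this for stationary control with $H^1$ targets, and for space-time control when the target also has one time derivative. In the stationary case with $\gamma\ne0$, nearly optimal controls converge in $L^2$ at the exact rate $M_{11}^{1/12}$, while their amplitude grows at least like $M_{11}^{-1/4}$.

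Control bounds can prevent this concentration, and then the effect survives the limit. We determine the stationary limit problem for every box containing zero. We also characterise the nonnegative controls of finite cost, in both the stationary and the time-dependent problem. Lastly, we give a variable matrix for which the stationary obstruction disappears.

We use the cost functional of [17], but our constraint is the Kolmogorov equation itself. In [17] the constraint is written as a fourth-order problem with additional boundary conditions. Remark 3.4 shows that the two differ, and we make no claim about the limit of the fourth-order problem.

In §2 we fix notation and recall the results we use. In §3 we determine when a solution has finite hypocoercive norm. The control problems are treated in §4 and the variable matrix in §5.

## 2. Notation and problem setup

Let $\Omega=(-L,L)\times(-1,1)$ and $I=(0,T)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and $H^1=H^1(\Omega)$. The inflow and outflow boundaries are
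$$\Gamma^-=\{-L\}\times(0,1)\cup\{L\}\times(-1,0),\qquad \Gamma^+=\{-L\}\times(-1,0)\cup\{L\}\times(0,1).$$
Let $\Gamma_0^\pm$ be the union of $\Gamma^\pm$ and the sides $v=\pm1$. The *grazing points* are $(\pm L,0)$. With $\mathcal K=v\partial_x-\partial_v^2$ and $\mathcal K^*=-v\partial_x-\partial_v^2$, we consider
$$u_t+\mathcal Ku=f\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }\Gamma_0^-,\qquad u(0)=u_0,\tag{2.1}$$
and its stationary version.

For a symmetric positive semidefinite matrix $M$, put
$$|g|_M^2=(\nabla g,M\nabla g),\qquad \|g\|_{\mathcal H}^2=\|g\|^2+|g|_M^2.$$
We call a constant such matrix *admissible* if $4M_{12}>M_{22}^2$, which is the hypocoercivity condition of [17]. It forces $M_{11}>0$, and we set
$$\ell=M_{11}^{1/6},\qquad A=\begin{bmatrix}1&\ell^{-4}M_{12}\\ \ell^{-4}M_{12}&\ell^{-2}M_{22}\end{bmatrix}.\tag{2.2}$$
Since $A_{22}^4<16A_{12}^2\le16A_{22}$, the matrix $A$ lies in the compact set $\mathcal M$ of positive semidefinite matrices with $A_{11}=1$ and $A_{22}\le3$. Hence $M\to0$ if and only if $\ell\to0$, and
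$$|g|_M\le C(\ell^3\|g_x\|+\ell\|g_v\|).\tag{2.3}$$
Constants never depend on $M$. If $g,g_v\in L^2$, then $\|g\|_{\mathcal H}$ is finite exactly when $g\in H^1$, even for singular admissible $M$.

**Remark 2.1 (The diffusion coefficient).** The operator $v\partial_x-\epsilon\partial_v^2$ reduces to $\mathcal K$ on replacing $(t,x,f)$ by $(\epsilon t,\epsilon x,f/\epsilon)$. The condition $4\epsilon M_{12}>M_{22}^2$ then becomes admissibility, so taking $\epsilon=1$ loses nothing.

For $0\le s\le1$ let $X^s=H^s(-L,L;L^2(-1,1))$. For $\ell\le1$, let $\Pi$ project onto the Neumann cosine modes in $x$ of frequency at most $\ell^{-3}$. It commutes with $\partial_v$, and for $0\le s\le r\le1$,
$$\|g-\Pi g\|_{X^s}\le C\ell^{3(r-s)}\|g\|_{X^r},\qquad \|\Pi g\|_{X^r}\le C\ell^{-3(r-s)}\|g\|_{X^s}.\tag{2.4}$$
Let $\mathcal Z=\{u\in L^2: vu_x,\,u_{vv}\in L^2\}$, with its natural norm, and let $\mathcal Z^\pm$ be the subspace of functions vanishing on $\Gamma_0^\pm$.

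**Proposition 2.2 (Strong solutions [3, 16]; see [5, §§1.5, 2]).** *The space $\mathcal Z$ embeds continuously in $X^{2/3}$, and $\mathcal K:\mathcal Z^-\to L^2$ is an isomorphism.*

We denote the inverse by $S$. By (2.3) and (2.4),
$$\|g-\Pi g\|+|\Pi g|_M\le C(\ell^2\|g\|_{\mathcal Z}+\ell\|g_v\|)\qquad(g\in\mathcal Z).\tag{2.5}$$
For $u,z\in\mathcal Z$, integration by parts in each variable gives
$$(\mathcal Ku,z)-(u,\mathcal K^*z)=\int_{-1}^1[vuz]_{x=-L}^{x=L}\,dv-\int_{-L}^L[u_vz-uz_v]_{v=-1}^{v=1}\,dx.\tag{2.6}$$
By this formula and reflection in $v$, the adjoint $S^*$ is the inverse of $\mathcal K^*:\mathcal Z^+\to L^2$. Also $\|u_v\|^2\le(\mathcal Ku,u)$ on $\mathcal Z^-$. Testing with a positive part gives the comparison principle in $\mathcal Z$ for $\lambda+\mathcal K$ and $\lambda+\mathcal K^*$, $\lambda\ge0$.

Consequently $e^{-t\mathcal K}$ is a positive contraction semigroup on $L^2$. Solutions of (2.1) are understood as mild solutions. For $\chi\in C^1(\bar I)$ they satisfy $\int_I\chi u\,dt\in\mathcal Z^-$ and
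$$\mathcal K\int_I\chi u\,dt=\int_I(\chi f+\chi'u)\,dt+\chi(0)u_0-\chi(T)u(T).\tag{2.7}$$

**Proposition 2.3 (Hörmander [11], Bony [4]).** *Let $V$ be $\pm v\partial_x$ on $\Omega$, or $v\partial_x-\partial_t$ on $(0,\infty)\times\Omega$. Then $\partial_v^2+V-\lambda$ is hypoelliptic for every real $\lambda$. If $P\ge0$ and $(\partial_v^2+V)P=0$, then the zero set of $P$ is invariant, within the domain, under motion in $v$ and under the forward flow of $V$.*

## 3. Finite hypocoercive energy for the Kolmogorov equation

### 3.1. The stationary equation

Near $(-L,0)$ we use the coordinate $y=x+L$. Let $\mathbb H=(0,\infty)\times\mathbb R$ and $Q_\rho=(0,\rho^3)\times(-\rho,\rho)$. With $U$ the Tricomi function and $\xi=v^3/(9y)$, define
$$\psi(y,v)=y^{-5/6}\begin{cases}U(\frac56,\frac23,\xi),&v\ge0,\\ 6e^{\xi}\,U(-\frac16,\frac23,-\xi),&v<0.\end{cases}\tag{3.1}$$
Up to a factor and reflection in $v$, this is the $y$-derivative of the classical profile of [8].

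Both branches solve Kummer's equation $\xi F''+(\frac23-\xi)F'-\frac56F=0$, which is the equation $\mathcal K^*\psi=0$. They match, since both equal
$$\frac{\Gamma(1/3)}{\Gamma(7/6)}+\frac{\Gamma(-1/3)}{\Gamma(5/6)}\,\xi^{1/3}+O(\xi)$$
near zero. The integral representation of $U$ and the identity $U(-\frac16,\frac23,s)=s^{1/3}U(\frac16,\frac43,s)$ show that $\psi$ is positive in $\mathbb H$, smooth on $\overline{\mathbb H}\setminus\{0\}$, and zero on $\{y=0,\ v<0\}$.

Since $\psi(\rho^3y,\rho v)=\rho^{-5/2}\psi(y,v)$, we have $\|\psi\|_{L^2(\mathbb H\setminus Q_\rho)}=C\rho^{-1/2}$. Summing over dyadic shells gives
$$\int_{Q_\rho}|g|\psi\le C\sum_{k\ge0}(2^{-k}\rho)^{-1/2}\|g\|_{L^2(Q_{2^{-k}\rho})}.\tag{3.2}$$
Sobolev embedding in $x$ and Hölder's inequality give, for $Q_\rho\subset\Omega$,
$$\|g\|_{L^2(Q_\rho)}\le C\rho^{3s}\|g\|_{X^s}\qquad(0\le s<\tfrac12).\tag{3.3}$$

Fix a smooth $\eta$ that vanishes on $Q_{1/2}$ and equals one outside $Q_1$. Put $\eta_\rho=\eta(y/\rho^3,v/\rho)$. For small $\rho$, the function
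$$h=\eta_\rho\psi-S^*\mathcal K^*(\eta_\rho\psi)$$
is the unique element of $\mathcal Z$ with $\mathcal K^*h=0$ and $h=\psi$ on $\Gamma_0^+$. In particular it does not depend on $\rho$. Define
$$w_-=\psi-h,\qquad w_+(x,v)=w_-(-x,-v),\qquad c_\pm(g)=\int_\Omega gw_\pm,\qquad c=(c_-,c_+).$$
The reflection $(x,v)\mapsto(-x,-v)$ preserves the equation and the norms, so we often treat only $w_-$.

**Lemma 3.1 (Positive weights).** *The function $h$ is bounded, and $w_\pm>0$ in $\Omega$. The integrals $c_\pm$ converge absolutely and are bounded functionals on $X^s$ for $s>1/6$. There are $e_\pm\in C_c^\infty(\Omega)$ with $c(e_-)=(1,0)$ and $c(e_+)=(0,1)$.*

*Proof.* Comparison with constants bounds $h$. Continuity of $c$ follows from (3.2) and (3.3).

Let $\psi^\sigma=\psi(y+\sigma,v)$ and $\delta_\sigma=\sup_{\Gamma_0^+}\max(\psi-\psi^\sigma,0)$. Then $\delta_\sigma\to0$ as $\sigma\downarrow0$, because $\psi$ vanishes on $\{y=0,\ v<0\}$ and is uniformly continuous near the rest of $\Gamma_0^+$. The function
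$$w^\sigma=\psi^\sigma-h+\delta_\sigma\in\mathcal Z$$
satisfies $\mathcal K^*w^\sigma=0$ and is nonnegative on $\Gamma_0^+$, hence in $\Omega$. Letting $\sigma\to0$ gives $w_-\ge0$. By Proposition 2.3, an interior zero would force $w_-\equiv0$, whereas $w_-\notin L^2$.

Finally, $w_-$ and $w_+$ are singular at different points, so they are linearly independent. This gives $e_\pm$. ∎

The next theorem is a low-regularity form of [5, Theorem 1]. Its second step, which reconstructs a solution from its $x$-derivative, follows that paper.

**Theorem 3.2 (Stationary states of finite energy).** *Let $f\in X^{1/3}$. Then $Sf\in H^1$ if and only if $c(f)=0$. In that case*
$$\|\partial_xSf\|\le C\|f\|_{X^{1/3}}.\tag{3.4}$$
*In particular, $Sf\notin H^1$ if $f\ge0$ and $f\ne0$.*

*Proof. Necessity.* Let $u=Sf\in H^1$. The inflow condition gives $\|u\|_{L^2(Q_\rho\cap\{v>0\})}\le\rho^3\|u_x\|$. From $u_{vv}=vu_x-f$ and (3.3) we get $\|u_{vv}\|_{L^2(Q_\rho)}\le C\rho$. The one-dimensional inequality
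$$\|g\|_{L^2(-\rho,\rho)}\le C\|g\|_{L^2(0,\rho)}+C\rho^2\|g''\|_{L^2(-\rho,\rho)}$$
then yields $\|u\|_{L^2(Q_\rho)}\le C\rho^3$.

The function $\eta_\rho\psi-h$ belongs to $\mathcal Z^+$. Its image under $\mathcal K^*$ is supported in $\overline{Q_\rho}$ and, by scaling, has norm $C\rho^{-5/2}$. Thus $|(f,\eta_\rho\psi-h)|\le C\rho^{1/2}$, and dominated convergence gives $c_-(f)=0$.

*Sufficiency for $f\in C_c^\infty(\Omega)$.* Let $p=S(f_x)$. Solve $k''(v)=vp(-L,v)$ with $k(1)=k'(1)=0$, so that $k=0$ on $(0,1)$. Put
$$W(x,v)=k(v)+\int_{-L}^xp(x',v)\,dx'.$$
Integrating the equation for $p$ gives $W_{vv}=vp-f$. Hence $W\in\mathcal Z$ and $\mathcal KW=f$, and $W(L,\cdot)$ is affine on $(-1,0)$. All boundary conditions therefore hold once $k(-1)=W(L,0)=0$.

These two conditions define a subspace of $C_c^\infty(\Omega)$, of codimension at most two, on which $\partial_xSf=S(f_x)$. By necessity it lies in $\ker c$, which has codimension two. So it equals $\ker c\cap C_c^\infty(\Omega)$.

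*The estimate.* For $f$ in this subspace and $g\in L^2$,
$$|(\partial_xSf,g)|=|(f_x,S^*g)|\le C\|f\|_{X^{1/3}}\|S^*g\|_{X^{2/3}}\le C\|f\|_{X^{1/3}}\|g\|.$$
Here we used Plancherel's theorem and the boundedness of extension by zero on $H^{1/3}$. Now $C_c^\infty(\Omega)$ is dense in $X^{1/3}$, and approximations can be corrected by multiples of $e_\pm$. The result therefore extends to all $f\in X^{1/3}$ with $c(f)=0$. ∎

### 3.2. The time-dependent equation

Particles have speed less than one. Those created in the cone
$$\mathcal C=\{(t,x,v)\in\bar I\times\Omega:\ |x|<L-(T-t)\}$$
cannot reach $x=\pm L$ before time $T$. For nonnegative data, this is the only way to keep the energy finite.

**Theorem 3.3 (Nonnegative evolutions of finite energy).** *Let $u_0\in H^1$ and $f\in L^2(I;H^1)$ be nonnegative. The solution of (2.1) belongs to $L^2(I;H^1)$ if and only if $f=0$ a.e. outside $\mathcal C$ and $u_0=0$ a.e. on $\{|x|>L-T\}$.*

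*Proof.* The functional $c_-\circ S$ is bounded on $L^2$, so it is represented by some $\zeta\in L^2$. Then $\mathcal K^*\zeta=w_-$ in distributions. The function
$$P(t)=tw_--\zeta+e^{-t\mathcal K^*}\zeta$$
solves $P_t+\mathcal K^*P=0$, and so is smooth on $(0,\infty)\times\Omega$. Using (2.7) with $\chi=1$ and Duhamel's formula, we obtain
$$Tc_-(u_0)+\int_I(T-t)c_-(f)\,dt-c_-\Big(\int_Iu\,dt\Big)=\int_\Omega u_0P(T)+\int_I\!\int_\Omega f(t)P(T-t)\,dt.\tag{3.5}$$

We first show that $P\ge0$. For $0\le\varphi\in C_c^\infty(\Omega)$, let $q(t)=e^{-t\mathcal K}\varphi\in\mathcal Z^-$. Since $q\ge0$ and $w^\sigma\ge0$, the boundary terms in (2.6) give $(\mathcal Kq,w^\sigma)\ge0$. Thus $(q(t),w^\sigma)\le(\varphi,w^\sigma)$, and Fatou's lemma gives $c_-(q(t))\le c_-(\varphi)$. Therefore
$$(\varphi,P(t))=tc_-(\varphi)-\int_0^tc_-(q(s))\,ds\ge0.$$

Next, $P(t,x,v)>0$ whenever $t>x+L$. Suppose that $P$ vanishes at such a point $(t_0,x_0,v_0)$. By Proposition 2.3, it vanishes wherever $|x-x_0|<t_0-t$. For $0<t<t_0-x_0-L$, this includes a neighbourhood of $(-L,0)$ in $\Omega$. There $tw_-=\zeta-e^{-t\mathcal K^*}\zeta$ would be square integrable, which is false.

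Now let $u\in L^2(I;H^1)$. By (2.7),
$$\mathcal K\int_I(T-t)u\,dt=Tu_0+\int_I(T-t)f\,dt-\int_Iu\,dt.$$
Both the solution and the source here lie in $H^1$. By Theorem 3.2, the left side of (3.5) vanishes. Hence $f=0$ where $x+L<T-t$, and $u_0=0$ where $x+L<T$. Reflection gives the other half of the condition.

Conversely, suppose that the support conditions hold. Extend the data by zero to $\mathbb R\times(-1,1)$, and solve there by Fourier transformation in $x$. The energy estimate is uniform in the frequency, so $u$, $u_x$ and $u_v$ are square integrable. Moreover,
$$\partial_t\int u^2\,dv+\partial_x\int vu^2\,dv\le2\int fu\,dv.$$
Integrating over $\{\pm x>L-T+t\}$ and using $|v|\le1$ shows that $u$ vanishes on these sets. Its restriction to $\Omega$ thus satisfies $\frac{d}{dt}(u,z)+(u,\mathcal K^*z)=(f,z)$ for all $z\in\mathcal Z^+$. This characterises the mild solution [2]. ∎

**Remark 3.4 (Consequence for hypocoercive schemes).** Let $f\in H^1$ be nonnegative and nonzero. By weak compactness, no sequence bounded in $H^1$ converges to $Sf$, even in distributions. A method whose bilinear form controls the full gradient uniformly in the mesh size, as in [7, 17] with fixed $M$, therefore cannot converge to $Sf$. Nor can $Sf$ solve the fourth-order problem of [17], which is posed in $H^2$. Theorem 3.3 gives the corresponding statement in $L^2(I;H^1)$. This does not contradict error estimates that assume a smooth solution.

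## 4. Optimal control

### 4.1. Stationary control

Fix $\alpha>0$ and $\mathcal D\in H^1$. For admissible $M$ and $f\in H^1$, let
$$E_M(f)=\tfrac12\|Sf-\mathcal D\|_{\mathcal H}^2+\tfrac\alpha2\|f\|_{\mathcal H}^2,\qquad J_M=\inf_{f\in H^1}E_M(f).$$
By Theorem 3.2, $E_M(f)$ is finite exactly when $c(f)=0$.

Let $E_0$ be the classical cost on $L^2$, with minimiser $\bar f$, state $\bar u$ and value $J_0$. Then $\alpha\bar f=S^*(\mathcal D-\bar u)\in\mathcal Z$. Expanding about the minimiser gives
$$E_M(f)-J_0=\tfrac\alpha2N(f)^2+\tfrac12\|Sf-\bar u\|^2+\tfrac12|Sf-\mathcal D|_M^2,\tag{4.1}$$
where $N(f)^2=\|f-\bar f\|^2+|f|_M^2$. By (2.5),
$$\big|N(f)-\|\Pi\bar f-f\|_{\mathcal H}\big|\le C\ell.\tag{4.2}$$

The cheapest way to change a moment is measured by a capacity, much as for domains with small holes [18]. For $R\subset\mathbb H$ write $\|G\|_{M,R}^2=\int_R(G^2+\nabla G\cdot M\nabla G)$, and define
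$$\operatorname{cap}(M)=\inf\Big\{\|G\|_{M,\mathbb H}^2:\ G\in C_c^\infty(\overline{\mathbb H}),\ \int_{\mathbb H}G\psi=1\Big\}.$$

**Lemma 4.1 (Capacity of a grazing point).** *Let $M$ be admissible, with $\ell$ and $A$ as in (2.2).*

1. *We have $\operatorname{cap}(M)=\ell\operatorname{cap}(A)$, and $\operatorname{cap}$ is continuous and positive on $\mathcal M$.*
2. *As $M\to0$, $\|g\|_{\mathcal H}^2\ge(1-o(1))\operatorname{cap}(M)|c(g)|^2$, uniformly in $g\in H^1$.*
3. *Given $\delta>0$, for all sufficiently small $M$ there is a linear map $B:\mathbb R^2\to H^1$ with $c(B\beta)=\beta$ and*
$$\|B\beta\|_{\mathcal H}^2\le(1+\delta)\operatorname{cap}(M)|\beta|^2,\qquad \|B\beta\|_{X^{1/3}}\le C_\delta\ell^{-1/2}|\beta|,\qquad \|SB\beta\|\le C_\delta\ell^2|\beta|.$$

*Proof.* The rescaling $G_\ell(y,v)=\ell^{-3/2}G(y/\ell^3,v/\ell)$ satisfies
$$\int G_\ell\psi=\int G\psi,\qquad \|G_\ell\|_{M,\mathbb H}^2=\ell\|G\|_{A,\mathbb H}^2.\tag{4.3}$$
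This proves the identity in (1).

Let $A\in\mathcal M$, let $R\subset\mathbb H$ be a possibly unbounded rectangle containing $Q_2$, and let $G\in H^1(R)$. We have $\nabla G\cdot A\nabla G\ge(G_y+A_{12}G_v)^2$. For $\chi\in C_c^\infty(-2,2)$,
$$\partial_y\int\chi G^2\,dv=2\int\chi G(G_y+A_{12}G_v)\,dv+A_{12}\int\chi'G^2\,dv.$$
It follows that $\sup_{y<1}\int_{-1}^1G^2\,dv\le C\|G\|_{A,R}^2$. By (3.2) and the Cauchy–Schwarz inequality, for $\rho\le1$,
$$\int_{Q_\rho}|G|\psi+\int_{R\setminus Q_{1/\rho}}|G|\psi\le C\rho^{1/2}\|G\|_{A,R}.\tag{4.4}$$
Taking $\rho=1$ shows that $\operatorname{cap}(A)>0$.

Suppose now that $A_n\to A$ in $\mathcal M$, that such rectangles $R_n$ exhaust $\mathbb H$, and that $G_n\in H^1(R_n)$ satisfy $\int_{R_n}G_n\psi\to\beta\in\mathbb R$. We claim that
$$\liminf_n\|G_n\|_{A_n,R_n}^2\ge\beta^2\operatorname{cap}(A).\tag{4.5}$$
We may assume that the norms converge to a finite limit and that the zero extensions of $G_n$ converge weakly in $L^2(\mathbb H)$ to some $G$. Then $\sqrt{A_n}\nabla G_n\to\sqrt A\nabla G$ in distributions, so $\|G\|_{A,\mathbb H}$ is at most that limit. By (4.4), $\int G\psi=\beta$. Translation in $y$, mollification and truncation approximate $G$ in $\|\cdot\|_{A,\mathbb H}$ by functions in $C_c^\infty(\overline{\mathbb H})$. Their moments tend to $\beta$, again by (4.4). This proves (4.5).

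Taking $R_n=\mathbb H$ shows that $\operatorname{cap}$ is lower semicontinuous on $\mathcal M$. As an infimum of continuous functions it is also upper semicontinuous. This completes (1).

If (2) failed, there would be $\delta>0$, $M_n\to0$ and $g_n$ with $|c(g_n)|=1$ and $\|g_n\|_{\mathcal H}^2\le(1-\delta)\operatorname{cap}(M_n)$. Pass to a subsequence on which $A_n$ and $c(g_n)$ converge. Since $\|g_n\|\to0$, we have $c_-(g_n)=\int_{\Omega\cap\{x<0\}}g_n\psi+o(1)$. Undo the scaling (4.3) on each half of $\Omega$, apply (4.5), and add. This gives $\liminf\ell_n^{-1}\|g_n\|_{\mathcal H}^2\ge\operatorname{cap}(A)$, a contradiction.

For (3), choose a test function $G$ with $\int G\psi=1$ and $\|G\|_{A,\mathbb H}^2<(1+\delta/2)\operatorname{cap}(A)$. By (1) and compactness, finitely many such functions serve all $A\in\mathcal M$. Let $g^-=G_\ell$ and let $g^+$ be its reflection. For small $\ell$ they have disjoint supports, and $(c(g^-),c(g^+))$ tends to the identity matrix. Let $B\beta$ be the combination of $g^\pm$ with moments $\beta$.

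The first bound follows from (4.3). The second follows by interpolating $\|g^\pm\|\le C\ell^{1/2}$ and $\|g^\pm\|_{X^1}\le C\ell^{-5/2}$. For the third, the supports have width $O(\ell^3)$ in $x$, and $X^{2/3}\subset L^\infty_xL^2_v$. Hence $|(g^\pm,S^*\varphi)|\le C\ell^{1/2}\ell^{3/2}\|\varphi\|$ for all $\varphi\in L^2$. ∎

**Theorem 4.2 (The price of hypocoercivity).** *Let $\mathcal D\in H^1$ and $\gamma=c(\bar f)$. As $M\to0$ through admissible matrices,*
$$J_M=J_0+\tfrac\alpha2|\gamma|^2\operatorname{cap}(M)+o(M_{11}^{1/6}).$$
*If $\gamma\neq0$ and $E_M(f_M)\le J_M+O(M_{11}^{1/6})$, then for small $M$,*
$$\|f_M-\bar f\|\asymp M_{11}^{1/12},\qquad \|f_M\|_{L^\infty}\ge C^{-1}M_{11}^{-1/4}.$$
*If a component of $\gamma$ is positive, the last bound holds for the negative part of $f_M$.*

*Proof.* By (2.4) and Lemma 3.1, $c(\Pi\bar f)\to\gamma$. Any $f$ of finite cost has $c(\Pi\bar f-f)=c(\Pi\bar f)$. The lower bound for $J_M$ now follows from (4.1), (4.2) and Lemma 4.1(2).

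For the upper bound, take $f=\Pi\bar f-Bc(\Pi\bar f)$. Then
$$c(f)=0,\qquad \|Sf-\bar u\|\le C_\delta\ell^2,\qquad \|f\|_{X^{1/3}}\le C_\delta\ell^{-1/2}.$$
By (2.3) and (3.4), $|Sf-\mathcal D|_M\le C_\delta\ell$. Thus (4.1) and (4.2) give
$$E_M(f)-J_0\le\tfrac\alpha2(1+\delta)|\gamma|^2\operatorname{cap}(M)+o(\ell),$$
and $\delta$ is arbitrary.

For the controls, (4.1) gives $\|f_M-\bar f\|\le N(f_M)\le C\ell^{1/2}$. Suppose that $\gamma_->0$; the other cases follow by reflection or a change of sign. Write $g=\Pi\bar f-f_M$ as $G_\ell$ on $\{x<0\}$. Then $G$ is bounded in $\|\cdot\|_{A,R}$ on the rescaled half $R$, and $\int_RG\psi\to\gamma_-$. By (4.4), there is a fixed $\rho$ such that, for small $\ell$,
$$\int_{Q_{1/\rho}\setminus Q_\rho}G\psi\ge\gamma_-/2.$$
Hence the positive part of $g$ has norm at least $C^{-1}\ell^{1/2}$ in $L^2(Q_{\ell/\rho})$. Since $\|\Pi\bar f-\bar f\|\le C\ell^2$, this gives the lower bound for $\|f_M-\bar f\|$.

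By (3.3), $\|\Pi\bar f\|_{L^2(Q_{\ell/\rho})}\le C\ell$. So the negative part of $f_M$ also has norm at least $C^{-1}\ell^{1/2}$ on this set, whose area is $C\ell^4$. Its supremum is therefore at least $C^{-1}\ell^{-3/2}$. ∎

**Remark 4.3 (Generic targets).** For $\varphi\in C_c^\infty(\Omega)$, the target $S\varphi+\alpha\mathcal K^*\varphi$ has classical optimal control $\varphi$. Thus the bounded linear map $\mathcal D\mapsto\gamma$ sends $L^2$, and hence its dense subspace $H^1$, onto $\mathbb R^2$. So $\gamma\ne0$ outside a subspace of codimension two. For the family $M=\left[\begin{smallmatrix}m^3&m^2\\m^2&m\end{smallmatrix}\right]$ used in [17], the errors in the value and the control then have exact orders $m^{1/2}$ and $m^{1/4}$.

### 4.2. Box constraints

Let $-\infty\le a\le0\le b\le\infty$ and $\mathcal U=\{f\in L^2:a\le f\le b\}$. Define
$$\mathcal U^\star=\{f\in\mathcal U:\ c_\pm(f)\le0\text{ if }a>-\infty,\ \text{ and }\ c_\pm(f)\ge0\text{ if }b<\infty\}.$$
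Since $0<w_\pm\in L^1$, these moments are defined, possibly as infinite values, whenever they are required. For a bounded box the conditions read $c(f)=0$.

**Theorem 4.4 (The constrained limit).** *Let $\mathcal D\in H^1$. As $M\to0$ through admissible matrices,*
$$\inf_{\mathcal U\cap H^1}E_M\longrightarrow\min_{\mathcal U^\star}E_0.$$
*Controls in $\mathcal U\cap H^1$ whose cost is within $o(1)$ of the infimum converge in $L^2$ to the minimiser on the right. If $a=0$, then for every admissible $M$ the only control of finite cost is $f=0$.*

*Proof.* The controls of finite cost form the convex set $\mathcal N=\{f\in\mathcal U\cap H^1:c(f)=0\}$, which does not depend on $M$. On it, $E_M\ge E_0$ and $E_M\to E_0$ pointwise. Since $E_0$ is continuous and uniformly convex, it suffices to show that the $L^2$ closure of $\mathcal N$ is $\mathcal U^\star$.

Fatou's lemma, applied to $(f-a)w_\pm$ or $(b-f)w_\pm$, shows that the closure lies in $\mathcal U^\star$. If $a=0$ or $b=0$, positivity of $w_\pm$ makes both sets equal to $\{0\}$.

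Let $a<0<b$ and $f\in\mathcal U^\star$. Truncation on an unbounded side of the box preserves $\mathcal U^\star$, as does multiplication by a number in $(0,1)$. So we may assume that $f$ takes values in a compact subinterval of $(a,b)$ containing zero. Choose $f_n\in C_c^\infty(\Omega)$ with values in that subinterval and $f_n\to f$ a.e. Then $c(f_n)\to c(f)$.

Rescale a nonnegative $G\in C_c^\infty(\mathbb H)$ with $\int G\psi=1$ as in (4.3), and reflect it. This gives $g_n^\pm\ge0$ with $\|g_n^\pm\|\to0$ and $c(g_n^\pm)\to c(e_\pm)$. Put
$$\tilde f_n=f_n-c_-(f)g_n^--c_+(f)g_n^+.$$
Then $\tilde f_n\to f$ in $L^2$ and $c(\tilde f_n)\to0$. By the definition of $\mathcal U^\star$, each nonzero correction points towards an unbounded side of the box. Hence $\tilde f_n-\sum_\pm c_\pm(\tilde f_n)e_\pm$ lies in $\mathcal N$ for large $n$, and it converges to $f$. ∎

The classical value is therefore recovered if and only if the classical constrained optimum lies in $\mathcal U^\star$. This fails, for example, whenever $a$ is finite and that optimum is nonnegative and nonzero, even if the bounds are inactive there.

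### 4.3. Space-time control

Let $\mathcal Sf$ solve (2.1) with $u_0=0$. In this subsection, spatial norms of time-dependent functions are also taken in $L^2(I)$. Let $J_M^T$ be the infimum of
$$\tfrac12\|\mathcal Sf-\mathcal D\|_{\mathcal H}^2+\tfrac\alpha2\|f\|_{\mathcal H}^2$$
over $f\in L^2(I;H^1)$. For $\mathcal D\in L^2(I;H^1)$, Theorem 3.3 says that a nonnegative control has finite cost exactly when it vanishes outside $\mathcal C$. In particular, it cannot act before time $T-L$.

We turn to the problem without bounds. Let $(\bar u,\bar f)$ be the classical optimum, with value $J_0^T$, and put $Y=H^1(I;L^2)$.

**Lemma 4.5 (Regularity of the classical optimum).** *If $\mathcal D\in Y$, then $\bar u,\bar f\in C^1(\bar I;L^2)\cap C(\bar I;\mathcal Z)$ and $\bar u_{tv}\in L^2(I;L^2)$. Moreover, $\int_\Omega|\bar u_t|w_\pm\in L^2(I)$, so that*
$$\gamma:=c(\bar f-\bar u_t)=c(\mathcal K\bar u)\in L^2(I;\mathbb R^2).$$

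*Proof.* For $f\in Y$, semigroup theory gives $\mathcal Sf\in C^1(\bar I;L^2)\cap C(\bar I;\mathcal Z)$ and
$$(\mathcal Sf)_t=\mathcal Sf_t+e^{-t\mathcal K}f(0).$$
The analogous statements hold for $\mathcal S^*$. Hence
$$\|(\mathcal S^*\mathcal Sf)_t-\mathcal S^*\mathcal Sf_t\|\le C\|f\|_{C(\bar I;L^2)}\le C\|f\|^{1/2}\|f\|_Y^{1/2}.$$
Since $\mathcal S^*\mathcal S\ge0$, it follows that $\|f\|_Y\le C\|(\alpha+\lambda\mathcal S^*\mathcal S)f\|_Y$, uniformly in $\lambda\in[0,1]$. By the method of continuity, $\alpha+\mathcal S^*\mathcal S$ is invertible on $Y$. Thus $\bar f=(\alpha+\mathcal S^*\mathcal S)^{-1}\mathcal S^*\mathcal D\in Y$. The first assertion follows from $\bar u=\mathcal S\bar f$ and $\alpha\bar f=\mathcal S^*(\mathcal D-\bar u)$.

The function $q=\bar u_t$ solves (2.1) with square integrable data. By approximation, it suffices to estimate classical solutions $q$ whose data have $L^2$ norm at most one. The energy estimate bounds $q$ in $C(\bar I;L^2)$, $q_v$ in $L^2(I;L^2)$, and $\int_I\int_{\Gamma^+}|v|q^2$. Testing with $vq$ on $I\times(-L,x)\times(-1,1)$ then gives
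$$\sup_x\int_I\int_{-1}^1v^2q^2\,dv\,dt\le C.$$
For $0<r\le1$, comparison with the mean over $(r/2,r)$ shows that
$$\sup_{|v|<r}q^2\le Cr^{-3}\int v^2q^2\,dv+Cr\int q_v^2\,dv.$$
Taking $r=\rho^{3/4}$ yields $\|q\|_{L^2(I\times Q_\rho)}^2\le C\rho(\rho^3r^{-3}+r)\le C\rho^{7/4}$. Since $7/8>1/2$, the series in (3.2) converges in $L^2(I)$. ∎

**Theorem 4.6 (The price in space-time).** *Let $\mathcal D\in Y\cap L^2(I;H^1)$. As $M\to0$ through admissible matrices,*
$$J_M^T=J_0^T+\tfrac\alpha2\operatorname{cap}(M)\int_I|\gamma(t)|^2\,dt+o(M_{11}^{1/6}).$$

*Proof.* Formulas (4.1) and (4.2) remain valid with $\mathcal S$ in place of $S$.

*Upper bound.* Fix $\delta$ and $B$ as in Lemma 4.1; constants may depend on $\delta$. Let $\tau=\ell^{5/4}$. Extend $\bar u$, $\bar f$ and $\gamma$ by zero to $t<0$, and convolve with a standard mollifier supported in $(0,\tau)$. Call the results $u^\tau$, $f^\tau$ and $\gamma^\tau$. Since $\bar u(0)=0$,
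$$g^\tau:=\mathcal Ku^\tau=f^\tau-u^\tau_t,\qquad c(g^\tau)=\gamma^\tau.$$
Lemma 4.5 gives
$$\|f^\tau-\bar f\|\le C\tau^{1/2},\qquad \|u^\tau-\bar u\|\le C\tau,\qquad \|g^\tau\|+\|g^\tau_v\|+\|u^\tau_{tv}\|\le C,$$
$$\|g^\tau_t\|+\|g^\tau\|_{\mathcal Z}+\tau\|g^\tau_t\|_{\mathcal Z}\le C/\tau.$$

Put $\beta=c(\Pi g^\tau)$. Since $c$ is bounded on $X^{1/5}$, (2.4) gives
$$\|\beta-\gamma^\tau\|_{L^2(I)}+\tau\|\beta_t-\gamma^\tau_t\|_{L^2(I)}\le C\ell^{7/5}/\tau\to0.$$
Thus $\beta\to\gamma$ in $L^2(I)$ and $\|\beta_t\|_{L^2(I)}\le C/\tau$. Define
$$g=\Pi g^\tau-B\beta,\qquad u=Sg,\qquad f=g+Sg_t.$$
Then $u(0)=0$ and $u_t+\mathcal Ku=f$. As $c(g)=c(g_t)=0$, Theorem 3.2 shows that $u,f\in L^2(I;H^1)$.

Let $d=g-g^\tau$. By duality and (2.4), $S(1-\Pi)$ has norm at most $C\ell^2$ on $L^2$. With Lemma 4.1(3), this gives
$$\|Sd\|+\tau\|Sd_t\|\le C\ell^2,\qquad \|d\|+\tau\|d_t\|\le C,\qquad \|g\|_{X^{1/3}}+\tau\|g_t\|_{X^{1/3}}\le C/\ell.$$
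The energy inequality gives $\|\partial_vSd_t\|^2\le(d_t,Sd_t)\le C\ell^2/\tau^2$. Since $Sg_t=u^\tau_t+Sd_t$, (2.3), (2.5) and (3.4) yield
$$|f+B\beta|_M\le|\Pi g^\tau|_M+|Sg_t|_M\le C(\ell^2/\tau+\ell).$$
Also $f+B\beta-f^\tau=(\Pi-1)g^\tau+Sd_t$ has norm at most $C\ell^2/\tau$. Hence
$$N(f)\le\|B\beta\|_{\mathcal H}+C(\ell^2/\tau+\ell+\tau^{1/2})=\|B\beta\|_{\mathcal H}+o(\ell^{1/2}).$$
Finally, $\|u-\bar u\|\le C\tau$, and $|u-\mathcal D|_M\le C\ell$ by (2.3) and (3.4). Insert these bounds in (4.1), then let $\ell\to0$ and $\delta\to0$.

*Lower bound.* By the upper bound, we need only consider controls $f=f_M$ of cost $J_0^T+O(\ell)$. Then $f\to\bar f$ and $u=\mathcal Sf\to\bar u$ in $L^2(I;L^2)$. For $\chi\in C_c^\infty(I)$, (2.7) and Theorem 3.2 give
$$\int_I\chi\,c(f)\,dt=-c\Big(\int_I\chi'u\,dt\Big).$$
Applying (2.7) with $\chi'$ shows that $\int_I\chi'(u-\bar u)\,dt\to0$ in $\mathcal Z$. Therefore $c(f)\to c(\bar u_t)$, and $c(\Pi\bar f-f)\to\gamma$, in distributions on $I$. It follows that
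$$\liminf\|c(\Pi\bar f-f)\|_{L^2(I)}\ge\|\gamma\|_{L^2(I)}.$$
Apply Lemma 4.1(2) at almost every time, and use (4.1) and (4.2). ∎

**Remark 4.7 (Generic targets in space-time).** The map $\mathcal D\mapsto\gamma$ is linear and bounded on $Y$, and (3.5) gives
$$\int_I(T-t)\gamma_-\,dt=\int_I\int_\Omega\bar f(t)P(T-t)\,dt.$$
Take a nonzero test function $\varphi\ge0$ supported in $\{x+L<T-t\}$. The target $\mathcal S\varphi+\alpha(\mathcal K^*-\partial_t)\varphi\in Y$ has $\bar f=\varphi$, so $\gamma\ne0$. By density, $\gamma$ vanishes only on a proper closed subspace of $Y\cap L^2(I;H^1)$.

## 5. A boundary-adapted hypocoercive norm

We keep the form of the matrix used in [17], but let its parameter vary:
$$M=\begin{bmatrix}m^3&m^2\\m^2&m\end{bmatrix},\qquad |g|_M^2=\int_\Omega m(g_v+mg_x)^2.$$
The powers are those of Hérau's time weights [10]. Variable matrices appear in [1] for confining potentials, and weights vanishing at grazing points are familiar from kinetic regularity theory [9].

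We assume that $m\in C^2(\bar\Omega)$, that $0<m\le1$ in $\Omega$, that $m=0$ on $\partial\Omega$, and that
$$|vm_x|,\quad |m_{vv}|,\quad m_v^2/m\ \le\ \tfrac1{64}.\tag{5.1}$$
An example is $m=m_0(1-v^2)^2(1-x^2/L^2)$ with $0<m_0\le\min(2^{-10},L/128)$. Decay in $L^2$ already follows from the Poincaré inequality in $v$. The next result also controls the weighted gradient, using only the physical boundary conditions.

**Theorem 5.1 (Stability without additional boundary conditions).** *Under these assumptions, for all $f,u_0\in H^1$,*
$$\|Sf\|_{\mathcal H}\le8\|f\|_{\mathcal H},\qquad \|e^{-t\mathcal K}u_0\|_{\mathcal H}\le e^{-t/8}\|u_0\|_{\mathcal H},$$
$$\|(\partial_v+m\partial_x)Sf\|^2+\|m\partial_xSf\|^2\le32\|f\|_{\mathcal H}^2.$$

*Proof.* For $\sigma>0$, let $\mu=\max(m-\sigma,0)^2/m$. This is a compactly supported $C^{1,1}$ function. Direct differentiation shows that it satisfies (5.1) with $\theta=1/16$ in place of $1/64$, where $\mu_v^2/\mu$ is read as zero on $\{\mu=0\}$. Let $\langle\cdot,\cdot\rangle_\mu$ be the hypocoercive inner product with $\mu$ in place of $m$.

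For $u\in\mathcal Z^-\cap C^\infty(\Omega)$, put $q=\mu u_x$ and $p=u_v+q$. Then
$$(\partial_v+\mu\partial_x)\mathcal Ku=\mathcal Kp+(1-\mathcal K\mu)u_x+2\mu_vu_{xv}.$$
Multiply by $\mu p$, integrate the first and last terms by parts, and add $(\mathcal Ku,u)\ge\|p-q\|^2$. This gives
$$\begin{aligned}\langle\mathcal Ku,u\rangle_\mu\ge\int_\Omega\Big[&p^2-pq+q^2+\mu p_v^2-2\mu_vqp_v-\tfrac12(v\mu_x+\mu_{vv})p^2\\&-\big(\mathcal K\mu+2\mu_v^2/\mu+2\mu_{vv}\big)pq\Big].\end{aligned}$$
Here $\mu p_v^2-2\mu_vqp_v\ge-\theta q^2$, and the last two terms together are at least $-\theta p^2-6\theta|pq|$. Using also $\|u\|^2\le4\pi^{-2}\|u_v\|^2$, we obtain
$$\langle\mathcal Ku,u\rangle_\mu\ge(\tfrac12-4\theta)(\|p\|^2+\|q\|^2)=\tfrac14(\|p\|^2+\|q\|^2)\ge\tfrac18\|u\|_\mu^2.$$

For data in $C^\infty(\bar\Omega)$, hypoellipticity allows us to apply this to $Sf$ and to each backward Euler iterate. We obtain the two stationary bounds with weight $\mu$, and
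$$\|(1+\tfrac tn\mathcal K)^{-n}u_0\|_\mu\le(1+\tfrac{t}{8n})^{-n}\|u_0\|_\mu.$$
Let $n\to\infty$, then $\sigma\to0$, and finally approximate $H^1$ data by smooth data. At each stage the right sides converge and the left sides are weakly lower semicontinuous. ∎

Every control in $H^1$ now has finite stationary cost, and the classical limit is restored.

**Corollary 5.2 (First-order recovery of the classical value).** *Let $\mathcal D\in H^1$, let $m$ be as above, and let $\mathcal U$ be as in §4.2. Then, with $C$ independent of $m$,*
$$0\le\inf_{\mathcal U\cap H^1}E_M-\min_{\mathcal U}E_0\le C\max m.$$

*Proof.* With $\ell=(\max m)^{1/2}$, estimates (2.3) and (2.5) still hold. Let $\Theta$ be truncation to $[a,b]$. The classical constrained optimum is $\bar f=\Theta(z)$, where $z=\alpha^{-1}S^*(\mathcal D-S\bar f)\in\mathcal Z$. The control $f=\Theta(\Pi z)\in\mathcal U\cap H^1$ satisfies $\|f-\bar f\|\le C\ell^2$ and $|f|_M\le C\ell$. By Theorem 5.1,
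$$|Sf|_M\le\ell\|(\partial_v+m\partial_x)Sf\|\le C\ell.$$
Hence $E_M(f)\le E_0(f)+C\ell^2\le E_0(\bar f)+C\ell^2$. The lower bound follows from $E_M\ge E_0$. ∎

## 6. Concluding remarks

On the absorbing rectangle, a hypocoercive cost with a constant matrix obliges the control to cancel the grazing singularities. An unrestricted control does so at a price generically of order $M_{11}^{1/6}$. In the stationary problem, a control confined to a bounded box retains both moment constraints in the limit, and a nonnegative control must vanish. A suitable matrix vanishing on the boundary removes the stationary obstruction.

Our results concern one space dimension, and the capacity is characterised variationally rather than in closed form. We have not determined the limit for general box constraints in the time-dependent problem. Nor have we analysed a discretisation of the norm in §5, which is the natural next step towards a consistent hypocoercive method for bounded controls.
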